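# Optimal Private Prefix Sums under Shuffling via Decoy Clones

Claude

*Autonomous unpublished manuscript*

## Abstract

Private prefix sums are the core of DP-FTRL and other training algorithms with correlated noise. For data in arbitrary order, their mean squared error over $n$ steps grows as $\ln^2 n$. Shuffling the data is known to help. However, the best possible error under shuffling has not been determined, and the existing bound covers only Gaussian noise and non-adaptive inputs.

We show that for adaptively chosen vectors in $\mathbb R^d$ and constant privacy parameters, the optimal error per coordinate over all noise distributions is $\Theta\big(d\ln(1+\frac{\ln n}{d})\big)$. In fixed dimension this is $\Theta(\ln\ln n)$, and it is optimal among all mechanisms. Gaussian noise of any covariance has error $\Omega(\ln n)$, so it has the optimal order exactly when $d=\Omega(\ln n)$. Our mechanism removes almost all noise from the lower levels of the binary tree and inserts sparse decoy inputs. Some decoys are clones of the protected input, which reduces the analysis to random allocation among clones. Our lower bound shows that noise of mean square $V$, whatever its distribution, conceals only $O(1+V)$ bits of the location of a jump of random height.

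## 1 Introduction

In the prefix sum problem, vectors $g_1,\dots,g_n$ arrive one at a time, and a differentially private (DP) mechanism must estimate $g_1+\dots+g_t$ after each step. The binary tree mechanism [DNPR10, CSS11] and its matrix factorization generalizations solve this problem with correlated noise. Applied to clipped gradients they give DP-FTRL [KMSTTX21, DMRST22], in which each input depends on the earlier outputs. For arbitrary order and fixed privacy parameters, the optimal mean squared error has order $\ln^2 n$ [HUU23]. The optimal expected maximum error has order $\ln^{3/2}n$ [BDL26] (see also [HL26]).

Training data is usually shuffled, so an observer does not know when a given element was used. Choquette-Choo, Ganesh, Steinke and Thakurta [CGST24] showed that this improves the binary tree mechanism. For non-adaptive inputs and $2^{-\Omega(n)}\le\delta\le1/n$, their Theorem 5.1 gives mean squared error
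$$O\big(\ln n\cdot\ln(1/\delta)\ln\ln(1/\delta)/\varepsilon^2\big).\tag{1}$$
This leaves open the adaptive case, which is the one needed for training. It also leaves open how small the error can be, and whether Gaussian noise is the right choice once the order is random.

Feldman and Shenfeld [FS26] recently analyzed shuffling with *independent* noise. They write the response of every other element as a mixture that sometimes produces a *clone* of a reference response. After the non-clones are revealed, the protected element is at a random position among the clones, which is an instance of *random allocation*. Their clones come from substantial noise at every step, and such noise gives prefix sums an error linear in $n$. We show that clones can instead be planted in the noise at a much lower cost.

### 1.1 Our contributions

Let
$$\psi(n,d):=d\ln\Big(1+\frac{\ln n}{d}\Big).$$
For every fixed $\varepsilon\in(0,1]$ and $\delta\in(0,e^{-3}]$, we prove that the optimal mean squared error per coordinate, over all distributions of additive noise, is $\Theta(\psi(n,d))$. If $d$ is fixed or the batch size is at least $\sqrt d$, this is also the optimum over all mechanisms.

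**A mechanism that plants its own clones.** We give two mechanisms that are $(\varepsilon,\delta)$-DP under shuffling, for adaptive inputs and any batch size (Theorem 4.1). Writing $L=\ln(1/\delta)$, their errors are
$$O\Big(\psi(n,d)+\frac{L}{\varepsilon^2}+L\ln L\Big)\qquad\text{and}\qquad O\Big(d^2\ln\ln n+\frac{d\ln^3L}{\varepsilon^2}\Big).$$
The first bound improves on (1) in every dimension. For $d=1$, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, the second is $O((\ln\ln n)^3)$, whereas (1) is $O(\ln^2n\ln\ln n)$. In that setting the expected maximum error is also $O((\ln\ln n)^3)$.

The protected element causes a jump in the prefix sums at a random time. We split time into $2^K$ blocks and insert about one decoy jump per block, with a value drawn from a net. Each decoy is removed at the end of its block. The lower levels of the tree carry so little noise that the observer may see every jump, but the true jump is one of many with the same rounded value. Only the top $K$ levels can tell it from these clones, and constant noise on most of those levels prevents this. For fixed privacy parameters, $K=O(\psi(n,d))$ suffices.

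**A matching lower bound.** We prove that every additive mechanism has error $\Omega(\psi(n,d))$ (Theorem 5.1). For arbitrary mechanisms with batch size $b$, the bound is multiplied by $\min\{1,b^2/d\}$. From an output with error $V$ we construct a list of $e^{O(1+V)}$ candidate jumps, each with an accurate estimate of its value. Privacy forces this list to cover a constant fraction of all possible values even when no jump is present.

**Gaussian noise.** The same theorem shows that Gaussian noise has error $\Omega(\ln n)$ for every covariance. Gaussian matrix mechanisms are therefore exponentially suboptimal in fixed dimension. When $d=\Omega(\ln n)$, as in most model training, no noise distribution improves on them by more than a constant factor at fixed privacy parameters.

**Scope.** Our results concern a single pass. We do not determine the exact dependence on $\varepsilon$ and $\delta$, and we do not optimize constants. As in [CGST24], the contribution of an element may depend on the step. The lower bound for non-additive mechanisms uses this freedom.

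### 1.2 Related work

**Shuffle model.** The clone argument of [FS26] builds on [BBGN19, FMT21]. We also borrow from [FS26] the device of repairing an approximate density bound at a small cost in total variation. Generating a shuffle by swapping the first element with a random one is due to [EFMRTT19].

Poisson dummy messages, and dummy messages that cancel, were used for a single sum in [GKMP20, GKMPS21]. For a fixed dataset of bits, shuffled randomized response [CSUZZ19] already gives prefix sums with error independent of $n$. Rounding real inputs independently to bits, however, costs variance of order $n$.

**Correlated noise.** Work after [CGST24] has mostly replaced shuffling by schemes in which elements choose their steps independently. It has produced numerical accountants for Gaussian noise under those schemes [CGHST25, SK26, MG26].

Our removal of adaptivity is a variant of [CGST24, Lemma 4.5], and the stopping argument in Appendix A is in the spirit of their conditional composition. The resulting likelihood ratio is a multiplicative cascade [KP76]. Reducing a lower bound to data-independent noise by randomizing the input follows [BDKT12].

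## 2 Preliminaries

All norms are Euclidean, and $[x]_+=\max\{x,0\}$. We assume $n\ge128$. Asymptotic notation hides universal constants only.

### 2.1 Mechanisms, shuffling and error

A dataset has $nb$ elements. It is permuted uniformly at random and split into $n$ consecutive batches of size $b$. At step $t$ the mechanism receives
$$g_t=\sum_{x\text{ in batch }t}f_t(x;Y_1,\dots,Y_{t-1})\in\mathbb R^d$$
and releases $Y_t$, a randomized function of $g_1,\dots,g_t$. The functions $f_t$ are arbitrary subject to $\|f_t\|\le1$ and $f_t(\bot;\cdot)=0$, where $\bot$ is a null element.

The *error* of a mechanism is the supremum, over fixed streams with $\|g_t\|\le b$, of
$$\frac1{nd}\sum_{t=1}^n\mathbb E\Big\|Y_t-\sum_{s\le t}g_s\Big\|^2.$$
A mechanism is *additive* if $Y_t-\sum_{s\le t}g_s$ is a noise process drawn independently of the input. Every matrix mechanism is additive.

### 2.2 Privacy notions

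Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. If $P$ has density $W$ with respect to $Q$, this is equivalent to
$$\mathbb E_Q[W-e^\varepsilon]_+\le\delta\qquad\text{and}\qquad\mathbb E_Q[1-e^\varepsilon W]_+\le\delta.\tag{2}$$
Two distributions that are $(\varepsilon,\delta)$-close to a third are $(2\varepsilon,(1+e^\varepsilon)\delta)$-close to each other.

We use zero-out adjacency: two datasets are adjacent if one is obtained from the other by replacing an element with $\bot$. A mechanism is *$(\varepsilon,\delta)$-DP under shuffling* if its output distributions on adjacent datasets are $(\varepsilon,\delta)$-close, for every data domain and all functions $f_t$.

### 2.3 Dominating ratios

We use dominating pairs [ZDW22] in the form of their likelihood ratios.

**Definition 2.1.** Let $Z\in\mathbb R^d$ have a positive density $\varphi$, and let $\xi\ge0$ have mean one. We say that $\xi$ *dominates $Z$ at radius $r$* if
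$$\mathbb E F\big(\varphi(Z-u)/\varphi(Z)\big)\le\mathbb EF(\xi)$$
for all $\|u\|\le r$ and all convex $F$.

**Claim 2.2.**

1. Gaussian noise with variance $r^2/\lambda$ per coordinate is dominated at radius $r$ by $\exp(\sqrt\lambda G-\lambda/2)$, where $G\sim\mathcal N(0,1)$.
2. Noise with density proportional to $e^{-a\|z\|/r}$ has variance $(d+1)r^2/a^2$ per coordinate. It is dominated at radius $r$ by the mean-one variable with values $e^{\pm a}$.

*Proof.* In the first case the ratio is a mean-one lognormal with parameter at most $\lambda$. Multiply it by an independent mean-one lognormal and apply Jensen's inequality.

In the second case $\|Z\|$ is Gamma distributed with shape $d$ and scale $r/a$, which gives the variance. The ratio has mean one and lies in $[e^{-a},e^a]$, where $F$ is bounded by its chord. ∎

## 3 From shuffling to allocation among decoys

In this section we define the mechanism and reduce its privacy to the concentration of one non-adaptive random variable.

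### 3.1 The reduction

Let $h=\lceil\log_2n\rceil$. A *node* of depth $k$ is a dyadic subinterval of $[2^h]$ of length $2^{h-k}$. Fix a depth $K\le h$. Nodes of depth $K$ are *blocks*, nodes of depth at most $K$ are *shallow*, and the others are *deep*.

Let $\mathcal D(t)$ be the partition of $[t]$ into nodes given by the binary expansion of $t$. Let $t_0$ be $t$ rounded down to a multiple of the block length. The shallow nodes of $\mathcal D(t)$ cover $[t_0]$, and its deep nodes cover $(t_0,t]$.

For $\eta>0$, let $\Gamma=-\Gamma$ be an $\eta$-net of the ball of radius $2$, contained in that ball. By the usual volume bound we can take $|\Gamma|\le2(1+4/\eta)^d$.

**Definition 3.1 (Decoy tree).** Set $p=2^{K-h}/|\Gamma|$. Independently draw a vector $\zeta$, a vector $Z_v$ for each node $v$, and a count $X_{s,z}\sim\mathrm{Poisson}(p)$ for each step $s$ and each $z\in\Gamma$. Define
$$N_t=\sum_{v\in\mathcal D(t)}Z_v+\sum_{t_0<s\le t}\ \sum_{z\in\Gamma}X_{s,z}\,z.\tag{3}$$
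The *decoy tree* releases $Y_t=\sum_{s\le t}g_s+\zeta+N_t$.

Each block has one decoy in expectation. When $K=h$ the decoy term is empty.

Call a distribution $\mu$ on $[n]$ *smooth* if $\mu_j\le4/n$ for all $j$. Given independent mean-one variables $\xi_v$ and independent $X_j\sim\mathrm{Poisson}(p)$, define
$$W=\sum_j\nu_j\prod_{v\ni j}\xi_v,\qquad \nu_j=\begin{cases}\mu_jX_j/p&\text{if }K<h,\\ \mu_j&\text{if }K=h.\end{cases}\tag{4}$$
Here $X_j$ will be the number of clones at step $j$. Given these counts, $W$ is proportional to the likelihood ratio of a random allocation among the clones.

**Theorem 3.2 (Shuffling to allocation among clones).** Suppose that:

- $\xi_v$ dominates $Z_v$ at radius $2$ for shallow $v$, and at radius $\eta$ for deep $v$;
- $\zeta$ and $\zeta+u$ are $(1,\delta)$-close for all $\|u\|\le2$;
- the variable $W$ in (4) satisfies (2) for every smooth $\mu$.

Then the decoy tree is $(2\varepsilon,4e^{2\varepsilon}\delta)$-DP under shuffling.

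The proof passes through an experiment with a single jump. Let $J$ have a smooth distribution and be independent of $N$. Let $u_j=u_j(y_1,\dots,y_{j-1})$ be functions with $\|u_j\|\le2$, and set
$$y_t=N_t+\mathbf 1\{J\le t\}\,u_J.\tag{5}$$
We say that $N$ *$(\varepsilon,\delta)$-hides a jump* if $y$ and $N$ are $(\varepsilon,\delta)$-close for all such choices.

**Lemma 3.3 (Shuffling to a single jump).** If $N$ $(\varepsilon,\delta)$-hides a jump and $\zeta$ is as in Theorem 3.2, then adding $\zeta+N_t$ is $(2\varepsilon,4e^{2\varepsilon}\delta)$-DP under shuffling.

*Proof.* Let $x^*\in\{x,\bot\}$ be the element in which the datasets differ. Place $x^*$ first and arrange the other elements uniformly at random. Choose a uniform batch $J$ and a uniform offset in $[b]$, and swap $x^*$ with the element at that offset in batch $J$. This produces a uniform permutation.

The initial arrangement and the offset have the same distribution on both datasets, so we may condition on them. Let $x_j$ be the element that is displaced if $J=j$, taking $x_j=\bot$ if the swap is trivial. Let $\bar g_t$ be the sum of $f_t(\cdot\,;Y_{<t})$ over batch $t$ of the initial arrangement, omitting $x^*$. Put
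$$M=f_1(x_J)+\zeta,\qquad u_j=f_j(x^*;Y_{<j})-f_j(x_j;Y_{<j}).$$
Then
$$Y_t-\sum_{s\le t}\bar g_s-M=N_t+\mathbf 1\{J\le t\}u_J.\tag{6}$$

Reveal $M$. The pair $(J,M)$ is independent of $N$ and has the same law on both datasets. Let $\varphi_j$ be the density of $f_1(x_j)+\zeta$ and let $\bar\varphi$ be the average of these densities. The posterior of $J$ is $\mu_j=\varphi_j(M)/(n\bar\varphi(M))$. By convexity,
$$\mathbb E\sum_j[\mu_j-e/n]_+=\frac1n\sum_j\int[\varphi_j-e\bar\varphi]_+\le\frac1{n^2}\sum_{j,l}\int[\varphi_j-e\varphi_l]_+\le\delta.$$
Truncate each $\mu_j$ at $e/n$ and spread the removed mass uniformly. The new posterior is smooth, and each of the two experiments changes by at most $\delta$ in total variation.

Given $M$, the left side of (6) is a transformation of $Y$ that can be inverted step by step and does not depend on $x^*$. After the truncation, the right side is an instance of (5) for either value of $x^*$. Both instances are $(\varepsilon,\delta)$-close to $N$, so they are $(2\varepsilon,(1+e^\varepsilon)\delta)$-close to each other. Averaging over $M$ and undoing the truncation adds $(1+e^{2\varepsilon})\delta$. ∎

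**Lemma 3.4 (Clones reduction).** Under the domination assumption of Theorem 3.2, if $W$ satisfies (2) for every smooth $\mu$, then the process (3) $(\varepsilon,\delta)$-hides a jump.

*Proof.* Let $[u]$ be a nearest point of $\Gamma$ to $u$. We give the observer more information. At step $t$ it receives:

- the counts $X_{t,z}+\mathbf 1\{J=t,\ z=[u_t]\}$ for all $z\in\Gamma$, omitted if $K=h$;
- $Z_v+\mathbf 1\{J\in v\}u_J$ for every shallow node $v$ ending at $t$;
- $Z_v+\mathbf 1\{J\in v\}(u_J-[u_J])$ for every deep node $v$ ending at $t$.

Substituting these observations into (3) gives $y_t$. If $J\le t_0$, one shallow node contributes $u_J$. If $t_0<J\le t$, one deep node contributes $u_J-[u_J]$ and the counts contribute $[u_J]$.

It therefore suffices to compare the law $P$ of the observations with their law $Q$ when there is no jump. Each $u_j$ is a function of the observations made before step $j$. Under $Q$ the observations are independent.

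Number the observations in the order received. Associate with observation $i$ the set $I_i=\{t\}$ if it is the count vector of step $t$, and $I_i=v$ if it belongs to node $v$. Then
$$\frac{dP}{dQ}=\sum_j\mu_j\prod_{i:\,j\in I_i}\ell_{i,j},$$
where $\ell_{i,j}$ is the conditional likelihood ratio of observation $i$ given the past and $J=j$.

For a node $v$, the law of $\ell_{i,j}$ under $Q$, given the past, is dominated by $\xi_v$ in the sense of Definition 2.1. For the counts of step $j$, adding one to a Poisson variable gives the ratio $X_{j,[u_j]}/p$. Thus only the decoys equal to $[u_j]$, the clones, enter the ratio. Given the past, this ratio has the law of $X_j/p$ whatever the value of $u_j$. Write $\xi_i$ for $\xi_v$ or $X_j/p$, as appropriate.

Now replace the factors $\ell_{i,j}$ by independent variables $\xi_i$, starting from the last observation. When treating observation $i$, condition on the earlier observations and on the variables already substituted. The sum then has the form $\beta+\sum_{j\in I_i}\alpha_j\ell_{i,j}$ with fixed $\beta,\alpha_j\ge0$. Let $\alpha=\sum_{j\in I_i}\alpha_j$, which we may assume is positive. For convex $F$,
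$$\mathbb EF\Big(\beta+\sum_{j\in I_i}\alpha_j\ell_{i,j}\Big)\le\sum_{j\in I_i}\frac{\alpha_j}\alpha\,\mathbb EF(\beta+\alpha\ell_{i,j})\le\mathbb EF(\beta+\alpha\xi_i).$$
After all replacements, $\mathbb E_QF(dP/dQ)\le\mathbb EF(W)$. Both functions in (2) are convex, so the lemma follows. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.4 and then Lemma 3.3. ∎

### 3.2 The weights of the clones

For the rest of the upper bound, $\varepsilon\in(0,1]$ and $L=\ln(1/\delta)\ge3$. Write $\nu(I)=\sum_{j\in I}\nu_j$. We call $\nu$ *spread* if $|\nu([n])-1|\le\varepsilon/2$ and $\nu(v)\le24\cdot2^{-k/2}$ for every node $v$ of depth $k\le K$.

**Lemma 3.5.** Let $C$ be a sufficiently large constant. Suppose that either $K=h$, or $K\ge C\ln(L/\varepsilon)$ and $|\Gamma|\le2^{K/4}$. Then the following hold for every smooth $\mu$.

1. The weights $\nu$ are spread with probability at least $1-\delta^2$.
2. Suppose that for all $j$ and $k$, the product of $\mathbb E\xi_v^2$ over nodes $v\ni j$ of depth at most $k$ is at most $10\cdot2^{\min\{k,K\}/2}$. Then $\mathbb EW^2=O(1)$.

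*Proof.* Smoothness gives $\mu(v)\le8\cdot2^{-k}$ at depth $k$, which proves the first claim when $K=h$.

Otherwise $\mu_j/p\le\theta:=8\cdot2^{-3K/4}$. Since $e^x-1\le x+x^2$ for $|x|\le1$, every set $I$ and every $|s|\le1/\theta$ satisfy
$$\ln\mathbb Ee^{s\nu(I)}=\sum_{j\in I}p\,(e^{s\mu_j/p}-1)\le(s+s^2\theta)\mu(I).$$
Taking $s=1/\theta$, a given shallow node violates its bound with probability at most $\exp(-8\cdot2^{-k/2}/\theta)\le\exp(-2^{K/4})$. Taking $s=\pm\varepsilon/(4\theta)$, the total mass violates its bound with probability at most $2\exp(-\varepsilon^2/(16\theta))$. There are fewer than $2^{K+1}$ shallow nodes, so a union bound proves the first claim.

For the second claim, $\mathbb E\nu_i\nu_j\le\mu_i\mu_j+\mathbf 1\{i=j\}\,8\cdot2^{-3K/4}\mu_j$. Two independent samples from $\mu$ share a node of depth $k$ with probability at most $8\cdot2^{-k}$. Hence
$$\mathbb EW^2=\sum_{i,j}\mathbb E[\nu_i\nu_j]\prod_{v\ni i,j}\mathbb E\xi_v^2\le80\sum_{k=0}^K2^{-k/2}+80\cdot2^{-K/4}=O(1).\qquad∎$$

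## 4 Upper bounds for shuffled prefix sums

We now choose the noise at the nodes. The full proof appears in Appendix A.

**Theorem 4.1 (Decoy trees).** Given $n\ge128$, $d,b\in\mathbb N$, $\varepsilon\in(0,1]$ and $L=\ln(1/\delta)\ge3$, there are additive mechanisms with centered noise that are $(\varepsilon,\delta)$-DP under shuffling and have the following guarantees.

1. The first has variance $O\big(\psi(n,d)+L/\varepsilon^2+L\ln L\big)$ in every coordinate at every step. Its noise is Gaussian if $d\ge\ln n$.
2. The second has variance $O\big(d^2\ln\ln n+d\ln^3(L)/\varepsilon^2\big)$ in every coordinate at every step. For $d=1$, its expected maximum absolute error is $O\big((\ln\ln n)^2+\ln^3(L)/\varepsilon\big)$.

*Proof outline.* By Theorem 3.2 and Lemma 3.5, it suffices to show that $W$ is concentrated near one when $\nu$ is spread. Spread weights decay exponentially with depth, so all but the first few shallow levels need only constant noise. The deep levels only have to hide a shift of norm $\eta$.

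With Gaussian node noise and fixed privacy parameters, the deep levels cost variance $O(\eta^2h^2/K)$. The shallow levels cost $O(K)$, and we need $K$ of order $d\ln(1+4/\eta)$ to have enough clones. Taking $\eta=d/h$ gives the first claim. The second claim uses node noise with bounded likelihood ratios. ∎

## 5 Matching lower bounds

**Theorem 5.1.** Given $n\ge128$ and $d,b\in\mathbb N$, consider a mechanism that is $(1,1/10)$-DP under shuffling.

1. If it is additive, its error is $\Omega(\psi(n,d))$.
2. In general, its error is $\Omega\big(\min\{1,b^2/d\}\cdot\psi(n,d)\big)$.
3. If it is additive with centered Gaussian noise, its error is $\Omega(\ln n)$.

The hard instances are non-adaptive, and the bounds hold even if the mechanism sees the whole stream before answering.

We look for a jump at each of $S=\lfloor\log_2(n/64)\rfloor=\Theta(\ln n)$ scales. Extend a sequence $y$ on $[n]$ by zero, and define
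$$D_sy(i)=2^{-s}\Big(\sum_{t=i}^{i+2^s-1}y_t-\sum_{t=i-2^s}^{i-1}y_t\Big),\qquad Ty=\frac1S\sum_{s=0}^{S-1}D_sy.$$
Let $\chi_j(t)=\mathbf 1\{t\ge j\}$ for $t\in[n]$. Call $j$ *interior* if $3\cdot2^S<j\le n-3\cdot2^S$. Throughout this section $J$ is uniform on $[n]$, so it is interior with probability at least $0.9$. For interior $j$, $s<S$ and $|i-j|<5\cdot2^s$, direct evaluation gives
$$D_s\chi_j(i)=\big[1-|i-j|/2^s\big]_+.\tag{7}$$
In particular, $T\chi_j(j)=1$.

The following standard Fourier estimate controls the effect of the noise.

**Lemma 5.2.** Every sequence $z$ on $[n]$ satisfies $\sum_{s<S}\|D_sz\|^2\le169\|z\|^2$ and $\|Tz\|^2\le169\|z\|^2/S^2$.

*Proof.* The operator $D_s$ is a convolution on $\mathbb Z$. For $0<|\omega|\le\pi$ its multiplier has modulus
$$\frac{2\sin^2(2^{s-1}\omega)}{2^s|\sin(\omega/2)|}\le\pi\min\{x_s,1/x_s\},\qquad x_s=2^{s-1}|\omega|.$$
These moduli sum to at most $4\pi<13$. Both bounds follow from Parseval's identity, applied to each coordinate. ∎

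Thus $T$ measures the value of a jump accurately at a typical known location. The next lemma finds the location. Its bound does not grow with the number of scales.

**Lemma 5.3 (Locating a jump).** One can assign to every $y\in\mathbb R^n$ a distribution $q(\cdot\mid y)$ on $\mathbb Z$ with the following property. For every $z\in\mathbb R^n$, and $U_1$ uniform on $[1/4,1/2]$ and independent of $J$,
$$\mathbb E\Big[\mathbf 1\{J\text{ interior}\}\,\ln\frac1{q(J\mid z+U_1\chi_J)}\Big]=O\Big(1+\frac{\|z\|^2}n\Big).$$

*Proof.* Draw $I_S$ uniformly from $[n]$. For $s=S-1,\dots,0$, draw $I_s$ from the integers $i$ with $|i-I_{s+1}|<3\cdot2^s$, with probability proportional to $D_sy(i)^2$. Draw uniformly if all these weights vanish. Let $q(\cdot\mid y)$ be the law of $I_0$.

Fix an interior $j$ and let $y=z+U_1\chi_j$. Say that scale $s$ *succeeds* if $|I_s-j|<2^s$. Scale $S$ succeeds with probability at least $1/128$, and success at scale $0$ means $I_0=j$. Define
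$$e_s=2^{1-s}\sum_{|i-j|<5\cdot2^s}D_sz(i)^2,\qquad F_s=2^{-s}\sum_{|i-j|<2^s}D_sy(i).$$
By (7) and Cauchy–Schwarz, $F_s=U_1+a_s$, where $a_s$ does not depend on $U_1$ and $a_s^2\le e_s$.

Suppose that scale $s+1$ succeeds. The candidates for $I_s$ then include every $i$ with $|i-j|<2^s$, and all of them satisfy $|i-j|<5\cdot2^s$. By Cauchy–Schwarz, the successful candidates have total weight at least $2^{s-1}F_s^2$. At every other candidate $D_sy(i)=D_sz(i)$ by (7), so their total weight is at most $2^{s-1}e_s$. Multiplying the conditional probabilities of success gives
$$\ln\frac1{q(j\mid y)}\le\ln128+\sum_{s<S}\ln\Big(1+\frac{e_s}{F_s^2}\Big).\tag{8}$$

We average each term over $U_1$. If $e_s\le1/64$, then $|F_s|\ge1/8$ and the term is at most $64e_s$. Otherwise we use that $F_s$ has density at most $4$:
$$\mathbb E\ln\Big(1+\frac{e_s}{F_s^2}\Big)\le\ln(1+e_s)+4\int_{\mathbb R}\ln(1+x^{-2})\,dx\le e_s+8\pi\le1700\,e_s.$$
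Finally, the sum of $e_s$ over all $j$ is at most $20\|D_sz\|^2$. Averaging (8) over $J$ and applying Lemma 5.2 proves the claim. ∎

**Lemma 5.4 (Detecting a jump).** There is a constant $c>0$ with the following property. Let $N$ be any random sequence in $(\mathbb R^d)^n$ with $V:=\mathbb E\|N\|^2/(nd)\le c\,\psi(n,d)$. Then there are a random vector $U$ in the unit ball and a set $E$ such that, for independent $U$, $J$ and $N$,
$$\mathbb P\big((U,N+U\chi_J)\in E\big)\ge0.7\qquad\text{and}\qquad\mathbb P\big((U,N)\in E\big)\le0.01.$$

*Proof.* Order the coordinates by increasing mean square of $N$, and keep the first $m=\min\{d,S\}$. Their average mean square is at most $V$, and so is the mean square of the first coordinate. Also $\psi(n,d)=O(m\ln(1+S/m))$, so we may assume that
$$V\le c'\,m\ln(1+S/m)\le c'S$$
for a constant $c'$ as small as we like.

Let $U_1$ be uniform on $[1/4,1/2]$. Independently, let $(U_2,\dots,U_m)$ be uniform in the ball of radius $1/2$, and set the remaining coordinates to zero. Any ball of radius $r$ contains $U$ with probability at most $8r(2r)^{m-1}\le(8r)^m$.

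Set $R=C_1(1+V)$ for a large constant $C_1$, and set $r^2=1690\,mV/S^2$. Let $y^{(1)}$ denote the first coordinate of $y$. Put $(u,y)$ in $E$ if some $j$ satisfies
$$q(j\mid y^{(1)})\ge e^{-R}\qquad\text{and}\qquad\|Ty(j)-u\|\le r,$$
where the norm is taken over the $m$ retained coordinates.

Suppose first that $y=N+U\chi_J$, and consider $j=J$. It fails to be interior with probability at most $0.1$. By Lemma 5.3 and Markov's inequality, it is interior and fails the first condition with probability at most $0.1$. For interior $J$ we have $Ty(J)-U=TN(J)$, and $\mathbb E\|TN(J)\|^2\le169\,mV/S^2$ by Lemma 5.2. So the second condition costs at most another $0.1$.

Suppose now that $y=N$. At most $e^R$ locations satisfy the first condition, and $U$ is independent of $y$. The probability of $E$ is therefore at most $e^R(8r)^m$. Since $m\le S$ and $V\le c'S$, we have $(8r)^2\le C_2c'/(1+S/m)$ for a constant $C_2$. The logarithm of our bound is thus at most
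$$C_1+\Big(C_1c'-\frac12\Big)m\ln\Big(1+\frac Sm\Big)+\frac m2\ln(C_2c'),$$
which is below $\ln0.01$ for small $c'$. ∎

*Proof of Theorem 5.1.* For the first claim, let $N$ be the noise of the mechanism. Let one element contribute $u$ at every step, and let all others contribute zero. The outputs on the two adjacent datasets are $N+u\chi_J$ and $N$. If the error were at most $c\,\psi(n,d)$, averaging the privacy inequality over $u=U$ from Lemma 5.4 would give $0.7\le0.01e+0.1$, which is false.

For the second claim, draw $g_1,\dots,g_n$ independently and uniformly from the ball of radius $b/2$. Put $\alpha=\min\{1/2,\ b/(20\sqrt d)\}$. The central section of a ball of radius $\rho$ has $(d-1)$-dimensional volume at most $\sqrt d/\rho$ times the volume of the ball. Hence shifting $g_t$ by $\alpha u$, for $\|u\|\le1$, changes its law by at most $0.1$ in total variation.

Run the mechanism on the stream $g$ and define
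$$N_t=\frac1\alpha\Big(Y_t-\sum_{s\le t}g_s\Big).$$
If the error is at most $c\,\alpha^2\psi(n,d)$, then Lemma 5.4 applies to $N$. Let $U$ and $E$ be as in that lemma.

Given $g$ and $U$, let an element $x'$ contribute $g_t/b$ at step $t$, and let an element $x$ contribute $g_t/b+\alpha U$. Both contributions have norm at most one. The dataset consisting only of copies of $x'$ produces the stream $g$. Replacing one copy by $x$ produces the stream $g'$ obtained by adding $\alpha U$ to $g_J$. Both datasets are adjacent to the one with $\bot$ in that place, so their outputs are $(2,0.38)$-close.

Subtract the prefix sums of $g$ from the output and divide by $\alpha$. The first dataset gives $N$. The second gives $N'+U\chi_J$, where $N'$ is the rescaled error of the mechanism on $g'$. The law of $(U,J,g')$ is within $0.1$ of that of $(U,J,g)$ in total variation, and so the same holds for $(U,J,N')$ and $(U,J,N)$. We obtain $0.7-0.1\le0.01e^2+0.38$, which is false.

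For the third claim, restrict to a coordinate whose noise $N$ has mean square at most the error $V$. Call $j$ *good* if it is interior and $\mathbb E[TN(j)^2]\le1690V/S^2$. By Lemma 5.2, $J$ is good with probability at least $0.8$.

Consider the event that $Ty(j)\ge1$ for some good $j$. For $y=N+\chi_J$ it has probability at least $0.4$, by symmetry of the Gaussian distribution. For $y=N$ it has probability at most $n\exp(-S^2/(3380V))$. Privacy therefore requires $S^2/(3380V)\le\ln(10n)$, which gives $V=\Omega(\ln n)$. ∎

## Appendix A Proof for Section 4

*Proof of Theorem 4.1.* Below, $C$ is a sufficiently large constant and $c$ is a sufficiently small one. For each construction we verify the hypotheses of Lemma 3.5, and we show that every spread $\nu$ satisfies
$$\mathbb P\big(|\ln W|>5\varepsilon\ \big|\ \nu\big)=O(\delta^2).\tag{9}$$
By Lemma 3.5(1), the same bound then holds unconditionally. By Lemma 3.5(2) and Cauchy–Schwarz, $\mathbb E[W-e^{5\varepsilon}]_+=O(\delta)$. Also $\mathbb E[1-e^{5\varepsilon}W]_+=O(\delta^2)$. Theorem 3.2 thus gives $(10\varepsilon,O(\delta))$-DP. Rescaling $\varepsilon$ and $\delta$ by constants changes the stated errors only by constant factors.

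In both constructions, the decoy term of (3) is a centered compound Poisson sum. It has at most one summand in expectation, of norm at most $2$, so its variance is at most $4$.

### A.1 Gaussian nodes

**Parameters.** Set
$$\eta=\frac dh,\qquad K=\min\Big\{h,\ \Big\lceil C\Big(\frac L{\varepsilon^2}+d\ln\Big(1+\frac hd\Big)\Big)\Big\rceil\Big\}.$$
If $d\ge\ln n$, then $K=h$ and there are no decoys. If $K<h$, then $d<h$, $K\ge d$, $K\ge CL/\varepsilon^2$ and $|\Gamma|\le2^{K/4}$.

At depth $k$ use the noise of Claim 2.2(1), with radius $2$ at shallow nodes, radius $\eta$ at deep nodes, and parameter
$$\lambda_k=\begin{cases}c\min\big\{\varepsilon^22^{k/8}/L,\ (k+1)/L,\ 1\big\}&\text{if }k\le K,\\ cK/h&\text{if }k>K.\end{cases}$$
Let $\zeta$ be Gaussian with variance $CL$ per coordinate. It satisfies the assumption of Theorem 3.2 by the standard analysis of the Gaussian mechanism. Since $\mathbb E\xi_v^2=e^{\lambda_k}$, the products in Lemma 3.5(2) are at most $e^{c(2\min\{k,K\}+1)}$, as required.

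**Variance.** Each $N_t$ uses at most one node of each depth. The shallow nodes contribute at most
$$\sum_{k\le K}\frac4{\lambda_k}=O\Big(\frac L{\varepsilon^2}+L\ln L+K\Big).$$
The deep nodes, if any, contribute at most $\eta^2h^2/(cK)=d^2/(cK)\le K/c$. This gives the claimed variance.

**Concentration.** Fix a spread $\nu$, and write $\lambda_v$ for $\lambda_k$ when $v$ has depth $k$. For independent Brownian motions $B_v$ on $[0,1]$, define
$$w_j(s)=\nu_j\exp\sum_{v\ni j}\Big(\sqrt{\lambda_v}\,B_v(s)-\frac{\lambda_vs}2\Big),\qquad w(I)=\sum_{j\in I}w_j.$$
At $s=1$, the total $w([n])$ has the conditional law of $W$.

For a set $I$ and a constant $\theta\ge0$, Itô's formula shows that the increment of $\ln(\theta+w(I))$ equals $M-\langle M\rangle/2$ for a continuous martingale $M$. The nodes of any one depth are disjoint, so
$$\frac{d\langle M\rangle}{ds}=\sum_{v}\lambda_v\Big(\frac{w(v\cap I)}{\theta+w(I)}\Big)^2\le\sum_{l=0}^h\lambda_l\min\Big\{1,\ \frac{\max_{v\text{ of depth }l}w(v)}{\theta+w(I)}\Big\}.\tag{10}$$
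We use the standard bound $\mathbb P(\sup M\ge x)\le e^{-x^2/(2A)}$, valid when $M$ starts at zero and $\langle M\rangle\le A$.

Let $\theta_k=24\cdot2^{-k/2}$. Stop all processes at time $1$, or as soon as one of the following occurs:

- (a) a node $v$ of some depth $k\le K$ has $\theta_k+w(v)\ge2e\,\theta_k2^{k/4}$;
- (b) $\big|\ln\big(w([n])/\nu([n])\big)\big|\ge\varepsilon$.

Until then, every node of depth $l$ has weight at most $48e\cdot2^{-\min\{l,K\}/4}$. We substitute this bound into (10).

If deep levels exist, their parameters sum to at most $cK$. In that case $\lambda_l=c$ for all $K/2\le l\le K$, and these levels have weight bounds at least as large as those of the deep levels. The resulting sum in (10) is therefore at most three times its part over $l\le K$.

For (a), take $I=v$ of depth $k$ and $\theta=\theta_k$. The stopped quadratic variation is at most
$$3c\sum_{l\ge0}\min\Big\{1,\frac{l+1}L\Big\}\min\big\{1,\ 6\cdot2^{(2k-l)/4}\big\}=O\Big(c\,(k+1)\min\Big\{1,\frac{k+1}L\Big\}\Big).$$
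Initially $\theta_k+w(v)\le2\theta_k$. For $v$ to stop the process, $M$ must therefore reach $1+(k\ln2)/4\ge(k+1)/6$. This has probability at most $\exp(-\Omega(\max\{k+1,L\}/c))$. For small $c$, the sum over the $2^k$ nodes of each depth and over all depths is at most $\delta^2$.

For (b), take $I=[n]$ and $\theta=0$. Before stopping we have $w([n])\ge1/(2e)$, so the quadratic variation is
$$O\Big(\sum_{l\le K}\lambda_l2^{-l/4}\Big)=O(c\,\varepsilon^2/L).$$
This is at most $\varepsilon$, so (b) requires $|M|\ge\varepsilon/2$. That has probability at most $2\exp(-\Omega(L/c))\le\delta^2$.

If neither event occurs, then $|\ln W|\le\varepsilon+|\ln\nu([n])|\le2\varepsilon$. This proves (9).

### A.2 Nodes with bounded likelihood ratios

**Parameters.** Set
$$\eta=h^{-3},\qquad k_0=\lceil C\ln L\rceil,\qquad K=\min\big\{h,\ \lceil C(d\ln h+\ln(L/\varepsilon))\rceil\big\}.$$
If $K<h$, then $K\ge k_0$ and $|\Gamma|\le2^{K/4}$.

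At depth $k$ use the noise of Claim 2.2(2), with radius $2$ at shallow nodes, radius $\eta$ at deep nodes, and parameter
$$a_k=\begin{cases}\varepsilon/k_0&\text{if }k<k_0,\\ \min\{1/20,\ \varepsilon2^{(k-k_0)/16}\}&\text{if }k_0\le k\le K,\\ \varepsilon/h&\text{if }k>K.\end{cases}$$
Let $\zeta$ have density proportional to $e^{-\|z\|/2}$, so that it is $(1,0)$-close to its shifts of norm at most $2$. Since $\mathbb E\xi_v^2\le e^{a_k}$, the products in Lemma 3.5(2) are at most $e^{2+(\min\{k,K\}+1)/20}$, as required.

**Variance.** By Claim 2.2(2), the variance per coordinate is
$$O\Big(d\Big(\frac{k_0^3}{\varepsilon^2}+K+\frac{\eta^2h^3}{\varepsilon^2}\Big)\Big)=O\Big(d^2\ln\ln n+\frac{d\ln^3L}{\varepsilon^2}\Big).$$

For $d=1$, the expected maximum absolute value of $2^k$ Laplace variables is $O(k+1)$ times their scale. The expected maximum number of decoys in a block is $O(K)$. Summing over levels bounds the expected maximum error by
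$$O\Big(\frac{k_0^3}\varepsilon+K^2+\frac{\eta h^3}\varepsilon\Big)=O\Big((\ln\ln n)^2+\frac{\ln^3L}\varepsilon\Big).$$

**Concentration.** Fix a spread $\nu$. Let $W'$ be obtained from $W$ by setting $\xi_v=1$ at depths below $k_0$ and above $K$. Then $|\ln(W/W')|\le2\varepsilon$.

Reveal the remaining $\xi_v$ in order of depth. The conditional expectations of $W'$ form a martingale starting at $\nu([n])$. Its increment at a node $v$ of depth $k$ has absolute value at most $2a_ke^{k/20}\nu(v)$. Since $\nu$ is spread, the nodes of depth $k$ satisfy $\sum_v\nu(v)^2\le36\cdot2^{-k/2}$. The squared increment bounds therefore sum to at most
$$144\,\varepsilon^2\sum_{k\ge k_0}\big(e^{1/10}\,2^{1/8-1/2}\big)^k\le1440\,\varepsilon^2\,(0.9)^{k_0}.$$
By Azuma's inequality and the choice of $k_0$, we have $|W'-\nu([n])|\le\varepsilon/4$ except with probability $2\delta^2$. On this event $|W'-1|\le3\varepsilon/4$, so $|\ln W'|\le3\varepsilon$ and $|\ln W|\le5\varepsilon$. This proves (9) and completes the proof. ∎
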